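# A Short Proof of Optimal Pricing for Technology Upgrades in Subscription-Based Services

Claude

*Autonomous unpublished manuscript*

## Abstract

When a subscription service improves over time, its provider must decide what to charge for each upgrade. Kash, Key and Zoumpoulis (2023) showed that a simple algorithm finds revenue-maximizing prices for any fixed introduction times. Their model has myopic customers, a switching cost, upgrades that cannot be skipped, and a type distribution with monotone hazard rate.

We first give a short, self-contained proof of this theorem under the same assumptions. We bound the revenue of an arbitrary price list by a sum of single-product monopoly profits, and check that the algorithm attains the bound. The proof needs no reduction to a constrained optimization problem and no result from mechanism design.

We then use the resulting revenue formula to study timing. Among schedules with non-increasing introduction intervals, some optimal schedule is periodic from its first introduction after the warm-up phase. An example shows that the interval leading up to that introduction may have to differ from the period, which corrects the original periodicity statement by one interval.

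## 1 Introduction

Software suites, phone plans and cloud platforms are sold by subscription and improved in successive versions. A newcomer can simply pick the version she likes best, but an existing subscriber bears a cost each time she moves to a new one. A provider who knows each subscriber's upgrade history can take this cost into account when setting prices.

The difficulty is that these prices interact. If upgrades cannot be skipped, a subscriber who declines one is lost for all later ones. The provider may therefore want to sell a minor upgrade cheaply in order to keep customers for a major one.

Kash, Key and Zoumpoulis (2023), henceforth KKZ, resolve this trade-off with an algorithm that "lumps" consecutive upgrades together and sells each lump to a single set of customer types. Their main theorem (their Theorem 1) says that the resulting prices are optimal for any fixed introduction times, provided that customers are myopic and types have a monotone hazard rate.

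Our first result is a short proof of that theorem in full (Section 4). The idea is to regard the switching cost as a production cost borne by the provider. Each step of the algorithm moves some of this cost from earlier upgrades to later ones. Whatever the prices, later upgrades have no more buyers than earlier ones, so this bookkeeping can only overstate revenue. We then bound the revenue from each upgrade by the monopoly profit at its adjusted cost. At the algorithm's prices, neither step loses anything.

Our second result concerns schedules with non-increasing introduction intervals (Section 5). An averaging argument shows that it is optimal to space equally all introductions that follow the warm-up phase. KKZ's Theorem 2 also asserts that the interval ending at the first of these introductions has the same length. We do not prove that additional assertion, and we show by example that it can fail.

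## 2 Literature Review and Contribution

We review the pricing ideas that we use and the known analyses of pooling algorithms, and then say what our proof removes. KKZ's results and equations are numbered as in their manuscript of August 10, 2023.

### 2.1 Pricing of quality and upgrades

The model, the algorithm and the grouping of customers by arrival time are all due to KKZ. Their proof has four stages.

1. They reduce pricing to an optimization over ordered thresholds. This uses a perturbation argument to exclude "wasteful" prices, and the theorem of Myerson (1981) to exclude sales of old versions.
2. They use log-concavity to locate the maximizer of a lumped term.
3. They show by contradiction that the largest out-of-order threshold is lumped with its successor in an optimal solution.
4. They conclude by induction that the algorithm never leaves an optimal lumping.

Treating each quality increment as a separate product is the demand-profile method of Wilson (1993) and the upgrades approach of Johnson and Myatt (2003). Bulow and Roberts (1989) interpret virtual valuations through monopoly pricing. The optimality of one posted price, which we reprove in the form needed for new customers, is due to Myerson (1981) and Riley and Zeckhauser (1983). Lumping is a discrete form of ironing (Mussa and Rosen, 1978; Myerson, 1981; Toikka, 2011), applied here to costs.

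### 2.2 Pooling adjacent violators

KKZ's lumping routine is a weighted version of the pool-adjacent-violators algorithm of isotonic regression (Ayer et al., 1955; Barlow et al., 1972). That algorithm is known to be optimal for separable convex objectives (Best et al., 2000), for proper scoring rules (Brümmer and du Preez, 2013), and for consistent loss functions (Jordan et al., 2019).

The analysis closest to ours is that of Hu et al. (2024). They simplify the proof for proper losses by using a certificate, the omnigap, which tests the residuals of the fit against monotone functions. Our Lemma 1 is a weighted form of this certificate, and of the classical dual condition for isotonic regression. We claim no novelty for it, and we prove it in full.

### 2.3 Our contribution

A general pooling theorem could replace the last three stages of KKZ's proof. It would still need the first stage, which turns prices into ordered thresholds, as well as its own proof.

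Our observation is that the first stage is unnecessary too. The thresholds of an arbitrary price list need not be ordered, but the *masses of customers* who take successive upgrades always are. Applying the pooling inequality to these masses compares the algorithm directly with every price list. We never assume that an optimum exists or study its structure. What remains is one sign check for the algorithm (Appendix A) and one revenue bound with its equality case (Appendix B).

## 3 A Model of Technology Upgrades

We recall KKZ's model. Technology classes $k=1,2,\ldots$ are introduced at integer times $0<s_1<s_2<\cdots$, and there may be finitely or infinitely many. Put $s_0=0$ and $z_k=s_k-s_{k-1}$.

In every period a unit mass of customers arrives, and each customer stays for $d\ge2$ periods. Types $\theta\ge0$ are drawn from a distribution $F$. A customer of type $\theta$ receives $\theta s_k$ per period from class $k$. If she has upgraded $m$ times, she pays $x_{k,m}\in\mathbb R$ per period for it. The maximum number of upgrades is $n\le d-1$. Class $0$, with $x_{0,0}=0$, means opting out for good.

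Customers are myopic. On arrival, a customer chooses an available class that maximizes $\theta s_k-x_{k,0}$, with ties going to the latest class. When class $k+1$ is introduced, an existing customer who holds class $k\ge1$ after $m$ upgrades switches if and only if

$$\theta s_{k+1}-x_{k+1,m+1}-c\ \ge\ \theta s_k-x_{k,m},\tag{1}$$

where $c>0$ is the switching cost. No other switches are possible.

The provider's *revenue* is the expected sum of all payments, with period $t$ weighted by $\delta^t$ for some $\delta\in(0,1)$. Her *utility* is $U=\text{Revenue}-C\sum_{k\ge1}\delta^{s_k}$, where $C>0$ is the cost of an introduction.

**Assumption 1.** $F$ has a differentiable density $f$ with support $[0,\zeta]$, or $[0,\infty)$ if $\zeta=\infty$, and $(1-F)/f$ is decreasing on the support.

## 4 Optimal Pricing Policy

Throughout this section the introduction times are fixed. We recall single-product pricing (Section 4.1), write down the revenue of an arbitrary price list (Section 4.2), and state the algorithm and its guarantee (Section 4.3). The lemma and the theorems are proved in the appendices.

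### 4.1 Preliminaries

Let

$$v(\theta)=\theta-\frac{1-F(\theta)}{f(\theta)},\qquad v^{-1}(\gamma)=\min\big(\inf\{\theta: v(\theta)\ge\gamma\},\,\zeta\big).$$

By Assumption 1, $v$ increases at rate at least one, so $v^{-1}$ is finite and non-decreasing. The monopoly profit at unit cost $\gamma\ge0$ is

$$\varphi(\gamma):=\max_{p\in\mathbb R}\,(1-F(p))(p-\gamma).\tag{2}$$

The maximum is attained at $p=v^{-1}(\gamma)$. Indeed, the maximand increases for $p\le0$, has derivative $f(p)(\gamma-v(p))$ on $(0,\zeta)$, and vanishes for $p\ge\zeta$. Taking $p=\gamma$ shows that $\varphi(\gamma)\ge0$. We write $p^*=v^{-1}(0)$.

### 4.2 The revenue from one cohort

For $j\geq1$, *cohort $j$* consists of the customers who arrive in periods $s_j,\ldots,s_{j+1}-1$. Let $R_j$ be the revenue from this cohort. Total revenue is $\sum_jR_j$.[^1]

Fix $j$. For $0\le i\le n$, the discounted time that the cohort spends in the system from period $s_{j+i}$ onward is[^2]

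$$A_i=A_i^j:=\sum_{u=s_j}^{s_{j+1}-1}\ \sum_{t=\max(u,\,s_{j+i})}^{u+d-1}\delta^t.$$

For $1\le i\le n$, we give the cohort's $i$th upgrade a weight and a unit cost,

$$w_i:=A_iz_{j+i},\qquad r_i:=c/z_{j+i}.$$

Now take arbitrary prices, and define $\theta_1,\ldots,\theta_n$ by

$$x_{j+i,i}-x_{j+i-1,i-1}=z_{j+i}(\theta_i-r_i).\tag{3}$$

By (1), a customer who is offered the $i$th upgrade accepts exactly when $\theta\ge\theta_i$. A customer who starts below class $j$ is never offered an upgrade.

Let $P$ be the mean price that the cohort pays on arrival. Let $q_i$ be the mass of types that choose class $j$ on arrival and satisfy $\theta\ge\max(\theta_1,\ldots,\theta_i)$. In each period a customer pays her arrival price plus the increments (3) that she has accepted so far. This gives the following.

**Observation 1.** *For any prices, $q_1\ge\cdots\ge q_n\ge0$, $\ q_i\le1-F(\theta_i)$, and*

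$$R_j=A_0P+\sum_{i=1}^n w_iq_i(\theta_i-r_i).$$

### 4.3 The algorithm and its optimality

In this notation, KKZ's DiscriminatoryPricing algorithm does the following for each $j$. Steps 1 and 2 are their OptimalLumping routine.

1. Put each index $i\in\{1,\ldots,n\}$ in a block of its own, and set $\gamma_i=r_i$.

2. While $S=\{k:\gamma_k>\gamma_{k'}\text{ for some }k'>k\}$ is nonempty, choose $k\in S$ with the largest $\gamma_k$. Join the blocks of $k$ and $k+1$ into one block $B$, and replace each $\gamma_i$ with $i\in B$ by
$$\bar\gamma=\frac{c\sum_{\ell\in B}A_\ell}{\sum_{\ell\in B}A_\ell z_{j+\ell}}=\frac{\sum_{\ell\in B}w_\ell r_\ell}{\sum_{\ell\in B}w_\ell}.$$

3. Set $x_{j,0}=s_jp^*$, and for $i=1,\ldots,n$ set
$$x_{j+i,i}=x_{j+i-1,i-1}+z_{j+i}\,v^{-1}(\gamma_i)-c.$$

Each price $x_{k,m}$ is set exactly once, when $j=k-m$.

KKZ leave two details of Step 2 open, and our proof covers all of the following choices. Ties may be broken in any way that puts $k$ and $k+1$ in different blocks; any other choice changes nothing. If $B$ has total weight zero, no member of the cohort stays long enough to see its upgrades, and $\bar\gamma$ may be any non-negative number.

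We need only one fact about the algorithm: when demand falls from each upgrade to the next, lumping cannot raise total cost.

**Lemma 1.** *Step 2 terminates with $0\le\gamma_1\le\cdots\le\gamma_n$, and $\gamma$ is constant on each block. For every sequence $q_1\ge\cdots\ge q_n$,*

$$\sum_{i=1}^n w_iq_i\gamma_i\ \le\ \sum_{i=1}^n w_iq_ir_i,$$

*with equality if $q$ is constant on each final block.*

Combining the lemma with Observation 1 and (2) gives KKZ's theorem, together with the optimal revenue.

**Theorem 1.** *Under Assumption 1, for any fixed introduction times, the prices of the DiscriminatoryPricing algorithm maximize total revenue. They maximize the revenue from every cohort simultaneously, and the maximum for cohort $j$ is*

$$R_j^*=A_0s_j\varphi(0)+\sum_{i=1}^n w_i\varphi(\gamma_i).\tag{4}$$

## 5 Optimal Introduction Times

We now let the provider choose the schedule, with optimal prices and $n=d-1$. We impose the same restriction on intervals as KKZ's Theorem 2.

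**Assumption 2.** The schedule is infinite and $z_2\ge z_3\ge\cdots$.

No lumping occurs for such schedules, so (4) gives the utility explicitly. Define

$$a:=\frac{1-\delta^d}{(1-\delta)^2}\,\varphi(0),\qquad b(y):=\sum_{m=1}^{\min(y,\,d-1)}\frac{1-\delta^{d-m}}{1-\delta},$$

$$H(z):=\frac{\delta^z}{1-\delta^z}\Big(az+b(d-1)\,z\,\varphi(c/z)-C\Big).$$

The quantity $b(y)$ measures the stock of existing customers $y$ periods after the first introduction. It stops growing at $y=d-1$, when the warm-up phase ends. The quantity $H(z)$ is the value of introducing every $z$ periods after that phase, and is the function that appears in KKZ's equation (26).

**Theorem 2.** *Let Assumption 1 hold. Among the schedules satisfying Assumption 2, there is an optimal one of the following form. If $j$ is the first index with $s_j\ge s_1+d-1$, then $z_k=T$ for all $k>j$, where $T$ maximizes $H$ over $\{1,\ldots,z_j\}$.*

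The reason is that the value of any continuation after $s_j$ is a weighted average of the values of periodic continuations. This is the familiar equivalent-annuity argument from replacement problems.

KKZ's statement also requires $z_j=T$. Appendix D gives an instance in which no optimal schedule has that property.

## 6 Discussion

The proof of Theorem 1 rests on the fact that the buyers of successive upgrades form nested sets. This is where the ban on skipping upgrades enters, and the argument says nothing about models that allow skipping.

Two other features matter less. First, the order of lumping is irrelevant: Appendix A applies whenever adjacent blocks with $\gamma_k\ge\gamma_{k+1}$ are joined until $\gamma$ is non-decreasing.

Second, Theorem 1 extends to any continuous $F$ with finite mean, if $v^{-1}(\gamma)$ is replaced by the smallest maximizer $p(\gamma)$ in (2). For $\gamma<\gamma'$, adding the two optimality inequalities gives $1-F(p(\gamma))\ge1-F(p(\gamma'))$. This is all the monotonicity that the equality case in Appendix B needs.

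## References

Ayer, M., H. D. Brunk, G. M. Ewing, W. T. Reid, and E. Silverman (1955), "An empirical distribution function for sampling with incomplete information." *Annals of Mathematical Statistics*, 26, 641–647.

Barlow, R. E., D. J. Bartholomew, J. M. Bremner, and H. D. Brunk (1972), *Statistical Inference Under Order Restrictions*. Wiley.

Best, M. J., N. Chakravarti, and V. A. Ubhaya (2000), "Minimizing separable convex functions subject to simple chain constraints." *SIAM Journal on Optimization*, 10, 658–672.

Brümmer, N. and J. du Preez (2013), "The PAV algorithm optimizes binary proper scoring rules." arXiv:1304.2331.

Bulow, J. and J. Roberts (1989), "The simple economics of optimal auctions." *Journal of Political Economy*, 97, 1060–1090.

Hu, L., K. Tian, and C. Yang (2024), "Omnipredicting single-index models with multi-index models." arXiv:2411.13083.

Johnson, J. P. and D. P. Myatt (2003), "Multiproduct quality competition: Fighting brands and product line pruning." *American Economic Review*, 93, 748–774.

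Jordan, A. I., A. Mühlemann, and J. F. Ziegel (2019), "Optimal solutions to the isotonic regression problem." arXiv:1904.04761.

Kash, I. A., P. B. Key, and S. I. Zoumpoulis (2023), "Optimal pricing and introduction timing of technology upgrades in subscription-based services." *Operations Research*, 71, 665–687.

Mussa, M. and S. Rosen (1978), "Monopoly and product quality." *Journal of Economic Theory*, 18, 301–317.

Myerson, R. B. (1981), "Optimal auction design." *Mathematics of Operations Research*, 6, 58–73.

Riley, J. and R. Zeckhauser (1983), "Optimal selling strategies: When to haggle, when to hold firm." *Quarterly Journal of Economics*, 98, 267–289.

Toikka, J. (2011), "Ironing without control." *Journal of Economic Theory*, 146, 2510–2526.

Wilson, R. B. (1993), *Nonlinear Pricing*. Oxford University Press.

## A Proof of Lemma 1

By construction, blocks are intervals, and on each block $\gamma$ is a non-negative constant with $\sum w_i\gamma_i=\sum w_ir_i$.

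The index $k$ chosen in Step 2 has $\gamma_k\ge\gamma_{k+1}$, since otherwise $k+1$ would lie in $S$ with a larger value. For the last maximizer the inequality is strict, by the same reasoning, so a choice that joins two different blocks always exists. Hence the loop ends after at most $n-1$ passes. At that point $S$ is empty, so $\gamma$ is non-decreasing.

The sum $\sum_i w_iq_i\gamma_i$ starts at $\sum_i w_iq_ir_i$. In one pass $\sum_{i\in B}w_i(\gamma_i-\bar\gamma)=0$, so the sum falls by

$$\sum_{i\in B}w_iq_i(\gamma_i-\bar\gamma)=\sum_{i\in B}w_i(q_i-q_k)(\gamma_i-\bar\gamma).$$

This is zero if $B$ has weight zero. Otherwise $\gamma_k\ge\bar\gamma\ge\gamma_{k+1}$, so the two factors in parentheses are both non-negative for $i\le k$ and both non-positive for $i>k$. The fall is therefore non-negative. It is zero if $q$ is constant on the final block that contains $B$. $\square$

## B Proof of Theorem 1

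Fix $j$. We show that $R_j\le R_j^*$ for all prices, with equality for the algorithm's prices. Summing over $j$ then proves the theorem.

*Arrivals.* The surplus $\max_{0\le k\le j}(\theta s_k-x_{k,0})$ is an upper envelope of lines, so the chosen class rises with $\theta$ in finitely many steps. Type $0$ pays at most $0$, because she can opt out. At a step from class $k$ to class $k'$, located at type $p$, indifference shows that the price rises by $(s_{k'}-s_k)p$. A mass $1-F(p)$ pays this rise, so it contributes at most $(s_{k'}-s_k)\varphi(0)$ to $P$. Adding over the steps gives

$$P\le s_j\varphi(0).\tag{5}$$

*Upgrades.* We have

$$\sum_{i=1}^n w_iq_i(\theta_i-r_i)\ \le\ \sum_{i=1}^n w_iq_i(\theta_i-\gamma_i)\ \le\ \sum_{i=1}^n w_i\varphi(\gamma_i).\tag{6}$$

The first inequality is Lemma 1. The second holds term by term: if $\theta_i\ge\gamma_i$, use $q_i\le1-F(\theta_i)$ and (2), and otherwise use $\varphi\ge0$. By Observation 1, (5) and (6) give $R_j\le R_j^*$.

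*Equality.* At the algorithm's prices, class $k$ gives a new customer surplus $s_k(\theta-p^*)$. She chooses class $j$ if $\theta\ge p^*$ and opts out otherwise, so (5) is an equality.

Comparing Step 3 with (3) gives $\theta_i=v^{-1}(\gamma_i)$. By Lemma 1, $p^*\le\theta_1\le\cdots\le\theta_n$, and hence $q_i=1-F(v^{-1}(\gamma_i))$. This is constant on blocks, so the first inequality in (6) is an equality. So is the second, because $v^{-1}(\gamma_i)$ attains the maximum in (2). $\square$

## C Proof of Theorem 2

*The utility.* Under Assumption 2, $r_1\le\cdots\le r_n$ for every cohort, so $\gamma_i=r_i$. Sum (4) over $j$, write $s_j=z_1+\cdots+z_j$, and regroup the non-negative terms by introduction. The coefficient of $z_k\varphi(0)$ is

$$\sum_{j\ge k}A_0^j=\delta^{s_k}\frac{1-\delta^d}{(1-\delta)^2}.$$

For $k\ge2$, the coefficient of $z_k\varphi(c/z_k)$ is

$$\sum_{u=s_1}^{s_k-1}\ \sum_{t=s_k}^{u+d-1}\delta^t=\delta^{s_k}\,b(s_k-s_1).$$

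Writing $y_k=s_k-s_1$, we obtain

$$U=\delta^{s_1}(as_1-C+V),\qquad V:=\sum_{k\ge2}\delta^{y_k}\Big(az_k+b(y_k)\,z_k\,\varphi(c/z_k)-C\Big).\tag{7}$$

Note that $V$ depends only on $z_2,z_3,\ldots$.

*Averaging.* Let $j$ be the first index with $y_j\ge d-1$, so that $2\le j\le d$. Let $T$ maximize $H$ over $\{1,\ldots,z_j\}$. The terms of $V$ with $k>j$ add up to

$$\sum_{k>j}\big(\delta^{y_{k-1}}-\delta^{y_k}\big)H(z_k)\ \le\ \delta^{y_j}H(T),$$

with equality if $z_k=T$ for all $k>j$. Replacing all these intervals by $T$ therefore does not lower $V$, and it preserves Assumption 2.

*Existence.* A constant interval $z>C/a$ gives $V>0$. On the other hand,

$$V\le\big(a+b(d-1)\varphi(0)\big)\sum_{y\ge z_2}y\delta^y,$$

which tends to $0$ as $z_2\to\infty$. So in maximizing $V$ we may assume $z_2\le M$ for some $M$. Since $j\le d$, the replacement above then produces only finitely many interval sequences, and the best of them attains the supremum $V^*$.

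Finally, $\delta^{s}(as-C+V^*)$ is positive for large $s$ and tends to $0$. It therefore attains its maximum at some positive integer $s_1$. $\square$

## D Example where the Interval Ending the Warm-Up Differs from the Period

**Example 1.** Let $F$ be uniform on $[0,1]$, and take $d=3$, $\delta=c=1/2$ and $C=5/16$. Then $\varphi(\gamma)=(1-\gamma)^2/4$ for $0\le\gamma\le1$. Also $a=7/8$, $b(1)=3/2$ and $b(2)=5/2$. Hence

$$H(1)=\frac{138}{192},\qquad H(2)=\frac{137}{192},\qquad H(z)\le\frac{3z}{2(2^z-1)}\le\frac9{14}<H(2)\quad\text{for }z\ge3.$$

Suppose that a schedule satisfies Assumption 2 and that, as in KKZ's Theorem 2, every introduction at or after $s_1+2$ is the same distance from its predecessor. If $z_2\ge2$, this makes $z_2,z_3,\ldots$ all equal. If $z_2=1$, Assumption 2 does so.

By (7), a constant interval $z\ge2$ gives $V=H(z)$. The constant interval $1$ gives

$$V=H(1)-\delta\,\big(b(2)-b(1)\big)\,\varphi(1/2)=\frac{132}{192}.$$

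So every such schedule has $V\le H(2)$. The non-increasing intervals $2,1,1,\ldots$ give

$$V=\tfrac34H(2)+\tfrac14H(1)>H(2),$$

and hence strictly higher utility with the same $s_1$.

The step of KKZ's argument that fails here is their equation (57). It applies the utility formula for introductions after the warm-up to a comparison schedule whose next introduction may fall inside the warm-up. Their pricing theorem is unaffected.

[^1]: Customers who arrive before $s_1$ pay nothing. To justify the regrouping, note that a customer's per-period surplus $\theta s_k-x_{k,m}$ starts non-negative and, by (1), never falls. So she pays at most $\theta t$ in period $t$. Assumption 1 bounds $1-F$ by a multiple of $f$ in the tail, so $\theta$ has finite mean. The positive payments thus have a finite discounted sum, and payments may be added in any order, with $-\infty$ allowed as the total.

[^2]: Empty sums are zero. If there is a last class $J$, put $s_{J+1}=\infty$ and replace $n$ by $\min(n,J-j)$ for cohort $j$. Our $A_i^j$ is KKZ's $A_{j+i}^j$.
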